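# Joint Chance Constraints under Complete Mean and Dispersion Information: Sharp Bounds for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely mean and dispersion information can approximate a classical joint chance constraint. To this end, we consider the ambiguity set that imposes every convex dispersion bound satisfied by the true distribution. If that distribution has a log-concave density and violates a system of linear safety conditions with probability $q$, we prove that the worst-case violation probability lies between $2q-q^2$ and $eq$. The constants $2$ and $e$ are optimal, and they depend neither on the dimension nor on the number of safety conditions. For normal distributions, the ratio of the two probabilities tends to $e$ as $q\to0$, uniformly over all systems. The same guarantees hold for the optimally scaled conditional value-at-risk approximation. If the technology matrix is constant, the ambiguous chance constraint is convex for normal distributions and risk levels up to $1/2$, and it is convex up to a second-order change of the risk level for log-concave distributions. In both cases we obtain global guarantees for the fixed points of a sequential convex optimization scheme. For independent bounded parameters no constant factor exists, but a factor of order $\sqrt{\ln(m/\epsilon)}$ suffices if the $m$ safety conditions hold with probability $1-\epsilon\ge1/2$ and with a margin proportional to their largest coefficients.

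## 1 Introduction

Consider a decision $x\in\mathcal X$ that is exposed to a random vector $\tilde\xi\in\mathbb R^k$ with distribution $\mathbb Q$. The decision is acceptable if $m$ safety conditions hold simultaneously with high probability. The cheapest acceptable decision solves

$$\min\big\{c^\top x:\ x\in\mathcal X,\ \ \mathbb Q[T(x)\tilde\xi<u(x)]\ge1-\epsilon\big\}.\tag{1}$$

For a constant matrix $T$, affine $u$ and log-concave $\mathbb Q$, this chance constraint is convex [19], although its exact evaluation is $\sharp$P-hard in general [13].

Hanasusanto, Roitch, Kuhn and Wiesemann [13] replace $\mathbb Q$ with the worst distribution that has a given mean, has its support in a given convex set and obeys an upper bound on a convex dispersion measure. They obtain a conic reformulation for constant $T$, conic supports and positively homogeneous dispersion functions, and they prove NP-hardness when one of these conditions is dropped. Further convex cases are due to Xie and Ahmed [22] for moment information and to Shen and Jiang [20] for Wasserstein balls.

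These results do not say how much accuracy the replacement costs. The loss could be caused by using too few dispersion bounds, or it could be inherent in this kind of information. In particular, it could grow with $m$, as it does for the Bonferroni approximation.

The same question arises for the conditional value-at-risk (CVaR) approximation [16]. Chen et al. [6] apply it to joint chance constraints after multiplying each safety condition by a scaling parameter. Optimal scalings reproduce the ambiguous chance constraint for Chebyshev ambiguity sets [23] and, under right-hand side uncertainty, for Wasserstein balls [7]. We are not aware of an earlier sharp comparison with the classical constraint (1) that is independent of $m$.

For a single safety condition, the answer is essentially classical. The worst-case tail is the Hardy–Littlewood transform of the true tail [2]. The factor $e$ for log-concave tails goes back to Kemperman [21, Chapter 25] and was developed by Pinelis [18] and Bentkus [1]. Li and Wang [15] study the same ratio as a conversion factor between value-at-risk and CVaR. These results do not extend to joint constraints by passing to the largest violation, whose tail need not be log-concave (see Example 1).

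Our main contributions are as follows.

- We determine the best possible bounds between the true and the worst-case violation probability for $s$-concave distributions with a density and $s>-1$. They are the same for all $k$ and $m$ as for $k=m=1$.
- We deduce that, for log-concave $\mathbb Q$, a recalibrated ambiguous chance constraint is safe for (1) and accepts every decision whose true risk is at most $(2\epsilon-\epsilon^2)/e$. For normal $\mathbb Q$, the relative loss vanishes as $\epsilon\to0$. Here $T$ may depend on $x$.
- For constant $T$, we show that passing to the reciprocals of the scaling parameters reveals convexity. It is exact for normal $\mathbb Q$ and risk levels up to $1/2$, and it holds up to second order for log-concave $\mathbb Q$.
- We show that independence cannot replace log-concavity, and we bound the loss for independent bounded parameters under a safety margin.

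The central observation is that optimal scalings partition the space into convex cells whose barycenters lie on the boundaries of the corresponding safety conditions. Grünbaum's inequality [12] can then be applied in each cell. Related convex partitions are known in information design [8], and the versions of Grünbaum's inequality for $s$-concave and normal distributions are also known [3, 11]. Our contribution is to combine these tools for joint chance constraints.

Section 2 introduces the model. Sections 3 and 4 treat the uncertainty quantification problem and the chance constrained program, and Section 5 considers independent parameters. The proofs are collected in the appendix.

**Notation:** Random objects carry tildes, $e$ is Euler's number, and $y_+=\max\{y,0\}$. Vector inequalities hold componentwise, and $y\not<u$ means that $y_i\ge u_i$ for some $i$. The rows of $T$ are $t_i^\top$. The standard normal density and distribution function are $\phi$ and $\Phi$.

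## 2 Model Formulation

Throughout, $\mathcal X$ is convex, $T(x)$ is affine, the components of $u(x)$ are concave, and $\mathbb Q$ has a finite mean. Among all distributions on $\mathbb R^k$ with a finite mean, we single out the ambiguity set

$$\mathcal P=\big\{\mathbb P:\ \mathbb E_{\mathbb P}[d(\tilde\xi)]\le\mathbb E_{\mathbb Q}[d(\tilde\xi)]\ \text{ for all convex } d:\mathbb R^k\to\mathbb R\big\}.\tag{2}$$

Linear functions $d$ fix the mean, and distance functions confine the support. Thus $\mathcal P$ lies inside every ambiguity set of the type studied in [13] that contains $\mathbb Q$. It represents complete mean and dispersion information.

By Jensen's inequality, $\mathcal P$ contains the distribution of every conditional expectation of $\tilde\xi\sim\mathbb Q$. Such distributions are called *fusions* of $\mathbb Q$ [10]. If $\mathbb Q$ is normal, then $\mathcal P$ also contains every distribution with the same mean whose density relative to $\mathbb Q$ is log-concave [14].

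We compare the true and the worst-case violation probabilities

$$q=\mathbb Q[T\tilde\xi\not<u],\qquad V=\sup_{\mathbb P\in\mathcal P}\mathbb P[T\tilde\xi\not<u].$$

We append the argument $x$ or $u$ when needed. Clearly, $q\le V$.

Let $\Psi_s(y)=(y^s-1)/s$ for $s\ne0$ and $\Psi_0(y)=\ln y$. The distribution $\mathbb Q$ is *$s$-concave* if

$$\Psi\big(\mathbb Q[(1-\theta)A+\theta B]\big)\ge(1-\theta)\Psi(\mathbb Q[A])+\theta\,\Psi(\mathbb Q[B])\tag{3}$$

holds with $\Psi=\Psi_s$ for all $\theta\in[0,1]$ and all convex sets $A,B$ of positive probability. We use the following assumptions where indicated.

**(C$_s$)** $\mathbb Q$ has a density and is $s$-concave, where $s\in(-1,1]$.

**(N)** $\mathbb Q$ is a nondegenerate normal distribution.

**(T)** $T(x)=T$ is constant, its rows are nonzero, and no row is a positive multiple of another.

By [4, 19], log-concave densities satisfy (C$_0$), uniform distributions on convex bodies satisfy (C$_{1/k}$), and multivariate Student distributions with $\nu>1$ degrees of freedom satisfy (C$_{-1/\nu}$). Condition (N) implies (C$_0$), and by Ehrhard's inequality [9] it also implies (3) with $\Psi=\Phi^{-1}$.

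The requirements on the rows in (T) are normalizations. Zero rows can be absorbed into $\mathcal X$. Positively proportional rows can be merged because minima of concave functions are concave.

## 3 The Uncertainty Quantification Problem

In this section $T$ and $u$ are fixed, and we write $z_i(\xi)=t_i^\top\xi-u_i$.

### 3.1 Reduction to a Convex Partition

For scaling parameters $\tau>0$, define

$$d_\tau(\xi)=\Big(1+\max_i\tau_iz_i(\xi)\Big)_+,\qquad G(\tau)=\mathbb E_{\mathbb Q}[d_\tau(\tilde\xi)].$$

The function $d_\tau$ is convex and nonnegative, and it is at least $1$ wherever a safety condition fails. For every $\mathbb Q$, we therefore have

$$V\le G(\tau)\qquad\forall\tau>0.\tag{4}$$

Minimizing $G$ over the multiples of a fixed $\tau$ gives the CVaR approximation with that scaling [6, 16]. Define the open convex cells

$$C_i=\big\{\xi:\ \tau_iz_i(\xi)>-1,\ \ \tau_iz_i(\xi)>\tau_jz_j(\xi)\ \ \forall j\ne i\big\}.$$

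**Theorem 1** (Finite-Dimensional Reduction). *If $\mathbb Q$ has a density, then $V=\inf_{\tau>0}G(\tau)$. Assume in addition that $V<1$, that each safety condition fails with positive probability under $\mathbb Q$, and that no two conditions define the same halfspace. Then the infimum is attained, and every minimizer satisfies*

$$V=\sum_i\mathbb Q[C_i],\qquad \mathbb E_{\mathbb Q}\big[z_i(\tilde\xi)\,\mathbb I_{[\tilde\xi\in C_i]}\big]=0\quad\forall i.\tag{5}$$

Under these assumptions, a worst-case distribution is obtained by moving the mass of each cell to its barycenter.

### 3.2 Sharp Bounds

For $a\in[0,1)$, set

$$M_s(a)=\Psi_s^{-1}\Big(\frac1{1-a}\int_a^1\Psi_s(y)\,dy\Big),$$

and set $M_s(1)=1$. This function is increasing. Moreover, $M_0(0)=1/e$ and $M_s(0)=(1+s)^{-1/s}$ for $s\ne0$.

**Theorem 2** (Sharp Bounds). *Under (C$_s$), every system of safety conditions satisfies*

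$$q\ge M_s(0)\,V,\qquad\text{and}\qquad q\le1-M_s(1-V)\ \text{ if } V<1.\tag{6}$$

*For every $s\in(-1,1]$ and every value of $V\in(0,1)$, each inequality holds with equality in an instance with $k=m=1$. Under (C$_0$), we have in particular*

$$2q-q^2\ \le\ V\ \le\ e\,q.\tag{7}$$

The upper bound in (7) shows that mean and dispersion information can capture the dependence between arbitrarily many safety conditions. The lower bound shows that it always overstates a small risk by a factor of nearly two or more. This part of the conservatism can be removed by recalibration, and what remains is a factor of about $e/2\approx1.36$.

For normal distributions the remaining factor is smaller. Define the increasing function

$$h(\alpha)=1-\Phi\big(\phi(\Phi^{-1}(\alpha))/\alpha\big),\qquad\alpha\in(0,1).$$

**Theorem 3** (Normal Distributions). *If (N) holds and $0<V<1$, then $V/e\le q\le h(V)$. Consequently, $V/q\to e$ as $q\downarrow0$, uniformly in $k$, $m$, $T$, $u$ and $\mathbb Q$.*

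For example, $V=12.5\%$ implies $q\in[4.59\%,4.98\%]$, and $V=2.5\%$ implies $q\in[0.91\%,0.97\%]$.

**Example 1** (Necessity of Individual Scalings). Let $\mathbb Q$ be uniform on $[0,1]^m$ and let $T$ be the identity. For $0<\epsilon\le m^{-1/2}$, set $u_1=1-\epsilon$ and $u_i=1-\epsilon/m$ for $i>1$. Then $q\le2\epsilon$, and hence $V\le2e\epsilon$. If all scalings equal the same number $\tau$, however, then

$$G\ge\max\big\{\tau\epsilon^2/2,\ (1-e^{-m/(2\tau)})/2\big\}.$$

The first bound uses only $z_1$. The second holds because $d_\tau\ge1/2$ whenever some $\xi_i\ge1-1/(2\tau)$. Distinguishing whether $\tau$ exceeds $\sqrt m/\epsilon$ gives $G\ge\epsilon\sqrt m/8$. Equal scalings thus lose an unbounded factor, even though all safety conditions have the same variance.

Since the bounds are independent of $m$, they extend to nonlinear safety conditions such as linear matrix inequalities.

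**Corollary 1** (Convex Safe Sets). *Theorems 2 and 3 remain valid for $q=\mathbb Q[\tilde\xi\notin K]$ and $V=\sup_{\mathbb P\in\mathcal P}\mathbb P[\tilde\xi\notin K]$, where $K$ is any nonempty closed convex set.*

## 4 The Chance Constrained Program

Denote the classical and the ambiguous feasible sets by

$$\mathcal X_{\mathbb Q}(\epsilon)=\{x\in\mathcal X:q(x)\le\epsilon\},\qquad \mathcal X_{\mathcal P}(\alpha)=\{x\in\mathcal X:V(x)\le\alpha\}.$$

### 4.1 Approximation Guarantees

Applying Theorems 2 and 3 to each decision gives the following result, which does not require (T).

**Corollary 2.** *Let $\epsilon,\alpha\in(0,1)$. Under (C$_0$), we have*

$$\mathcal X_{\mathbb Q}\big((2\epsilon-\epsilon^2)/e\big)\subseteq\mathcal X_{\mathcal P}(2\epsilon-\epsilon^2)\subseteq\mathcal X_{\mathbb Q}(\epsilon).$$

*Under (N), we have $\mathcal X_{\mathbb Q}(\alpha/e)\subseteq\mathcal X_{\mathcal P}(\alpha)\subseteq\mathcal X_{\mathbb Q}(h(\alpha))$.*

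**Remark 1** (Finite Information). Under (C$_0$), there are two consequences for the ambiguity sets of [13].

First, any such set that contains $\mathbb Q$ also contains $\mathcal P$. It can therefore be used at the risk level $2\epsilon-\epsilon^2$ without losing feasibility in (1).

Second, one well-chosen dispersion bound suffices to certify a given decision. If $q(x)<\alpha/e$, then Theorems 1 and 2 provide scalings with $G(\tau)\le\alpha$. The single bound $\mathbb E_{\mathbb P}[d_\tau(\tilde\xi)]\le\alpha$ is satisfied by $\mathbb Q$, and it limits the violation probability of $x$ to $\alpha$.

### 4.2 Convexity

Write $G(x,\tau)$ for the function $G$ associated with $T(x)$ and $u(x)$. It is convex in $x$ and in $\tau$, but it need not be jointly convex. Under (T), it is better to work with $v_i=1/\tau_i$. Integrating tail probabilities turns $G$ into

$$H(u,v)=\int_{-1}^\infty q(u+rv)\,dr,\tag{8}$$

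where the argument of $q$ is linear in $(u,v)$. The convexity properties of the classical chance constraint can therefore be transferred to the ambiguous one.

**Theorem 4** (Convexity). *Assume (T), and let $\alpha\in(0,1)$.*

*(i) If (N) holds and $\alpha\le1/2$, then $\mathcal X_{\mathcal P}(\alpha)$ is convex, and $V$ is convex on this set.*

*(ii) If (C$_0$) holds, then every $x$ in the convex hull of $\mathcal X_{\mathcal P}(\alpha)$ satisfies $V(x)\le-\ln(1-\alpha)=\alpha+O(\alpha^2)$.*

We do not know whether $\mathcal X_{\mathcal P}(\alpha)$ is exactly convex for every log-concave distribution.

### 4.3 Sequential Convex Optimization

Alternating between the decision and the scalings is a standard heuristic [6, 13, 23]. We call $(x,\tau)$ a *fixed point at level $\alpha$* if

$$x\in\arg\min_{x'\in\mathcal X}\{c^\top x':G(x',\tau)\le\alpha\},\qquad \tau\in\arg\min_{\tau'>0}G(x,\tau').$$

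Both problems are convex. The next theorem compares every fixed point with all feasible decisions.

**Theorem 5** (Global Guarantees). *Assume (T). Let $(x,\tau)$ be a fixed point at level $\alpha\in(0,1)$, and call $x'\in\mathcal X$ cheaper if $c^\top x'<c^\top x$.*

*(i) If (N) holds and $\alpha\le1/2$, then $q(x)\le h(\alpha)$, and every cheaper $x'$ satisfies $e\,q(x')\ge V(x')\ge\alpha$. If some decision in $\mathcal X$ has $V<\alpha$, then $x$ is globally optimal over $\mathcal X_{\mathcal P}(\alpha)$.*

*(ii) If (C$_0$) holds, then $q(x)\le1-\sqrt{1-\alpha}$, and every cheaper $x'$ satisfies $e\,q(x')\ge V(x')\ge\alpha-\frac32\alpha^2$.*

Under (N), a fixed point at level $12.5\%$ is thus feasible in (1) for $\epsilon=5\%$, and it costs no more than any decision that is feasible for $\epsilon=4.59\%$. Theorem 5 presumes exact expectations, and it makes no claim about running times.

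## 5 Independent Parameters

Weighted sums of many small independent terms are almost normal. One might therefore expect a constant factor to survive for independent parameters, at least if a small margin absorbs the effects of discreteness. This is false. For $C\ge0$, define the violation probability with a margin as

$$q_C=\mathbb Q\big[\exists i:\ t_i^\top\tilde\xi\ge u_i-C\|t_i\|_\infty\big].$$

**Theorem 6** (No Constant Factor). *For every $C\ge1$ there are $k$, $T$ and $u$ with $\|t_i\|_\infty\le\|t_i\|_2/C$ for all $i$, such that $V\ge Cq_C>0$ when $\mathbb Q$ is uniform on $\{-1,1\}^k$.*

The loss nevertheless grows much more slowly than the factor $m$ that the Bonferroni approximation can incur.

**Theorem 7** (Logarithmic Factor). *There is a universal constant $C$ with the following property. If the components of $\tilde\xi$ are independent and take values in $[-1,1]$, and if $q_C\le\epsilon$ for some $\epsilon\in(0,1/2]$, then*

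$$V\le C\epsilon\sqrt{\ln(2m/\epsilon)}.$$

The proof uses a resampling argument in the spirit of anti-concentration bounds for polytopes [17].

## Appendix: Proofs

Expectations refer to $\mathbb Q$ unless stated otherwise, and we write $\tilde z_i=z_i(\tilde\xi)$.

**Proof of Theorem 1.** We first remove degenerate safety conditions.

- If $t_i=0$ and $u_i\le0$ for some $i$, then $q=V=1=\lim_{\tau\to0}G(\tau)$, and there is nothing to prove.
- If $\mathbb Q[\tilde z_i\ge0]=0$, then $\mathbb E[(1+\tau_i\tilde z_i)_+]\to0$ as $\tau_i\to\infty$ by dominated convergence. By (4), condition $i$ then holds almost surely under every $\mathbb P\in\mathcal P$. Deleting it changes none of $q$, $V$ and $\inf G$.
- If $z_j$ is a positive multiple of $z_i$ for some $j\neq i$, then deleting condition $j$ also leaves these three quantities unchanged.

If no condition remains, all three quantities vanish. Otherwise, every remaining $z_i$ is nonconstant with $\mathbb Q[\tilde z_i>0]>0$, and the affine functions $0$ and $1+\tau_iz_i$ are pairwise distinct for every $\tau>0$. As $\mathbb Q$ has a density, ties among them have probability zero. Dominated convergence then shows that $G$ is differentiable with

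$$\partial_iG(\tau)=\mathbb E\big[\tilde z_i\,\mathbb I_{[\tilde\xi\in C_i]}\big].$$

It follows that

$$G(\tau)=\sum_i\mathbb Q[C_i]+\sum_i\tau_i\,\partial_iG(\tau).\tag{9}$$

Fix $\delta>0$. Since $G(\tau)\ge\tau_i\mathbb E[(\tilde z_i)_+]$ for all $i$, the function $G$ has a minimizer $\tau$ on $[\delta,\infty)^m$. It satisfies $\partial_iG(\tau)\ge0$, with equality whenever $\tau_i>\delta$.

The barycenter of every cell $C_i$ of positive probability therefore satisfies $z_i\ge0$. Moving the mass of each such cell to its barycenter yields a fusion of $\mathbb Q$ with violation probability at least $\sum_i\mathbb Q[C_i]$. With $\Gamma=\sum_i\mathbb E|\tilde z_i|$, we obtain from (4) and (9) that

$$\sum_i\mathbb Q[C_i]\le V\le G(\tau)\le\sum_i\mathbb Q[C_i]+\delta\Gamma.\tag{10}$$

Letting $\delta\downarrow0$ proves that $V=\inf G$.

Now let $V<1$ and choose $\delta<(1-V)/(2\Gamma)$. If $\tau_i=\delta$ for some $i$, then $G(\tau)\ge1-\delta\Gamma>V+\delta\Gamma$, which contradicts (10). Thus $\nabla G(\tau)=0$, and $\tau$ is a global minimizer of the convex function $G$. The gradient vanishes at every minimizer, and so (5) follows from (9). $\square$

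The next lemma is the standard argument behind inequalities of Grünbaum type; see also [3, 11].

**Lemma 1.** *Let $\tilde y$ be an integrable random variable with a continuous distribution function $F$. Let $\Psi$ be $\Phi^{-1}$ or $\Psi_s$ with $s>-1$, and assume that $\Psi\circ F$ is finite and concave on $\{F>0\}$. If $w\in[-\infty,\infty)$ satisfies $a=F(w)<1$, then*

$$\Psi\big(F(\mathbb E[\tilde y\mid\tilde y>w])\big)\ge\frac1{1-a}\int_a^1\Psi(y)\,dy.$$

**Proof.** Conditional on $\tilde y>w$, the random variable $F(\tilde y)$ is uniform on $(a,1)$. The claim is thus Jensen's inequality for $\Psi\circ F$. $\square$

**Proof of Theorem 2.** We remove degenerate conditions as in the proof of Theorem 1.

For the first inequality in (6), fix $\delta>0$ and use the cells from (10). Let $\mathbb Q[C_i]>0$, and consider $-\tilde z_i$ conditional on $\tilde\xi\in C_i$. Its mean is nonpositive, and its distribution function

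$$F_i(r)=\mathbb Q[C_i\cap\{-z_i\le r\}]\,/\,\mathbb Q[C_i]$$

is continuous. As $C_i$ is convex, the sets $A_r=C_i\cap\{-z_i\le r\}$ are convex and satisfy

$$(1-\theta)A_r+\theta A_{r'}\subseteq A_{(1-\theta)r+\theta r'}.$$

Multiplying the argument of $\Psi_s$ by a positive constant amounts to an increasing affine transformation of $\Psi_s$. Hence (3) implies that $\Psi_s\circ F_i$ is concave on $\{F_i>0\}$. Lemma 1 with $w=-\infty$ now gives $F_i(0)\ge M_s(0)$.

The cells are disjoint, and so (10) yields

$$q\ge\sum_i\mathbb Q[C_i\cap\{z_i\ge0\}]\ge M_s(0)\sum_i\mathbb Q[C_i]\ge M_s(0)(V-\delta\Gamma).$$

The first inequality follows as $\delta\downarrow0$.

For the second inequality, let $V<1$, let $\tau$ minimize $G$, and set $\tilde y=\max_i\tau_i\tilde z_i$. The distribution function $F$ of $\tilde y$ is continuous. Since $\tilde y$ is a convex function of $\tilde\xi$, inequality (3) shows that $\Psi_s\circ F$ is concave on $\{F>0\}$. By (5), we have

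$$F(-1)=1-V,\qquad\mathbb E[\tilde y\mid\tilde y>-1]=0,\qquad F(0)=1-q.\tag{11}$$

Lemma 1 with $w=-1$ gives $1-q\ge M_s(1-V)$.

The concavity of the logarithm implies that $M_0(a)\ge\sqrt a$. For $s=0$ we thus have $(1-q)^2\ge1-V$, and this is trivially true if $V=1$. This proves (7).

It remains to establish sharpness. Let $k=m=1$ and $T=1$, and fix $\alpha\in(0,1)$. Choose $w$ with $\mathbb Q[\tilde\xi>w]=\alpha$ and set $u=\mathbb E[\tilde\xi\mid\tilde\xi>w]$. Fusing this tail shows that $V\ge\alpha$, while $G(1/(u-w))=\alpha$. Hence $V=\alpha$.

Let $\tilde\omega$ be uniform on $(0,1)$. On its support, $\Psi_s(\tilde\omega)$ has the density $(1+s\xi)^{1/s-1}$, or $e^\xi$ if $s=0$. By [4], a univariate distribution is $s$-concave if its density is $s/(1-s)$-concave. Thus both $\Psi_s(\tilde\omega)$ and $-\Psi_s(\tilde\omega)$ satisfy (C$_s$).

- For $\tilde\xi=-\Psi_s(\tilde\omega)$, we get $u=-\Psi_s(\alpha M_s(0))$ and $q=\alpha M_s(0)$.
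- For $\tilde\xi=\Psi_s(\tilde\omega)$, we get $u=\Psi_s(M_s(1-\alpha))$ and $q=1-M_s(1-\alpha)$. $\square$

**Proof of Theorem 3.** The bound $V\le eq$ is part of Theorem 2. By Ehrhard's inequality, Lemma 1 applies to (11) with $\Psi=\Phi^{-1}$. It gives

$$\Phi^{-1}(1-q)\ge\frac1V\int_{1-V}^1\Phi^{-1}(y)\,dy=\frac{\phi(\Phi^{-1}(V))}V,$$

which is equivalent to $q\le h(V)$.

Next, set $w=\Phi^{-1}(1-\alpha)$ and let $\alpha\downarrow0$. The expansion of Mills' ratio gives $\phi(w)/\alpha=w+1/w+O(w^{-3})$. Together with $1-\Phi(w)\sim\phi(w)/w$, this implies that $h(\alpha)/\alpha\to1/e$. The claim follows because $V/h(V)\le V/q\le e$ and $V\le eq\to0$. $\square$

**Proof of Corollary 1.** The case $K=\mathbb R^k$ is trivial. Otherwise, every point outside $K$ lies in the interior of a closed halfspace that misses $K$. Countably many of these halfspaces cover the complement of $K$.

Let $q_j$ and $V_j$ correspond to the union of the first $j$ halfspaces. Then $q_j\uparrow q$, and $V_j\uparrow V$ because the suprema over $j$ and $\mathbb P$ commute. All bounds pass to the limit by continuity. $\square$

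**Lemma 2.** *Let $\mathbb Q$ have a density, and fix $T$. Then $V(u)\le H(u,v)$ for all $v\ge0$. If $V(u)<1$, there is $v\ge0$ with $H(u,v)=q(u-v)=V(u)$.*

**Proof.** For $v>0$ and $\tau_i=1/v_i$, we have

$$G(\tau)=\int_{-1}^\infty\mathbb Q\big[\max_i\tilde z_i/v_i\ge r\big]dr=H(u,v),$$

and the first claim follows from (4). If $v_i=0$ and $H(u,v)$ is finite, then $\mathbb Q[\tilde z_i\ge0]=0$. Such conditions can be deleted without changing $V$ or $H$.

For the second claim, delete degenerate conditions as in the proof of Theorem 1, and let $v_i=1/\tau_i$ for a minimizer $\tau$ of the reduced system. Among the deleted conditions, set $v_j=0$ if $\mathbb Q[\tilde z_j\ge0]=0$, and set $v_j=\gamma v_i$ if $z_j=\gamma z_i$ for a retained condition $i$ and some $\gamma>0$. The claim then follows from (5). $\square$

**Proof of Theorem 4.** The safe sets $K(u)=\{\xi:T\xi<u\}$ satisfy

$$(1-\theta)K(u)+\theta K(u')\subseteq K((1-\theta)u+\theta u').$$

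By (3), the function $\ln(1-q(u))$ is therefore concave on $\{q<1\}$ under (C$_0$), and $\Phi^{-1}(1-q(u))$ is concave under (N).

Let $x=\sum_j\theta_jx^j$ be a convex combination of points in $\mathcal X_{\mathcal P}(\alpha)$. Set $u^j=u(x^j)$ and choose $v^j$ as in Lemma 2. Then

$$q_j(r):=q(u^j+rv^j)\le V(x^j)\le\alpha\qquad\forall r\ge-1.$$

Define $\bar u=\sum_j\theta_ju^j$ and $\bar v=\sum_j\theta_jv^j$. Since $u(x)\ge\bar u$, Lemma 2 gives $V(x)\le H(\bar u,\bar v)$.

In case (i), the numbers $\Phi^{-1}(1-q_j(r))$ are nonnegative, and $1-\Phi$ is convex and decreasing on $\mathbb R_+$. Hence $q(\bar u+r\bar v)\le\sum_j\theta_jq_j(r)$. Integration yields $V(x)\le\sum_j\theta_jV(x^j)$.

In case (ii), set $\kappa=-\ln(1-\alpha)/\alpha$. We have $y\le-\ln(1-y)$ for all $y\in[0,1)$, and $-\ln(1-y)\le\kappa y$ for $y\in[0,\alpha]$. Therefore,

$$q(\bar u+r\bar v)\le-\sum_j\theta_j\ln(1-q_j(r))\le\kappa\sum_j\theta_jq_j(r).$$

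Integration yields $V(x)\le\kappa\alpha=-\ln(1-\alpha)$. $\square$

**Proof of Theorem 5.** By Theorem 1, $V(x)=G(x,\tau)\le\alpha$. The bounds on $q(x)$ thus follow from Theorems 2 and 3, as does the inequality $eq(x')\ge V(x')$.

Let $x'$ be cheaper. We may assume that $\alpha'=V(x')<1$. We must have $G(x,\tau)=\alpha$, since otherwise a small step towards $x'$ would remain feasible and reduce the cost.

Set $u=u(x)$, $u'=u(x')$ and $v_i=1/\tau_i$. By (T), ties among the affine pieces of $d_\tau$ have probability zero. Hence $H$ is differentiable at $(u,v)$, and (9) holds. The optimality of $\tau$ implies that $\nabla_vH(u,v)=0$ and $q(u-v)=\alpha$.

We also have $\nabla_uH(u,v)^\top(u'-u)\ge0$. Otherwise, the concavity of $u(\cdot)$ and the monotonicity of $H$ in $u$ would again make a small step towards $x'$ feasible.

Choose $v'$ for $u'$ as in Lemma 2, and define

$$g(\theta)=H\big((1-\theta)u+\theta u',\,(1-\theta)v+\theta v'\big).$$

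We have shown that $g(0)=\alpha$ and $g'(0)\ge0$. Furthermore, the functions $p_0(r)=1-q(u+rv)$ and $p_1(r)=1-q(u'+rv')$ satisfy $p_0\ge1-\alpha$ and $p_1\ge1-\alpha'$ on $[-1,\infty)$.

In case (i), suppose that $\alpha'<\alpha$. The pointwise convexity used in the proof of Theorem 4(i) gives $g(\theta)\le(1-\theta)\alpha+\theta\alpha'$, which contradicts $g'(0)\ge0$. Thus $\alpha'\ge\alpha$.

Suppose in addition that some $x''\in\mathcal X$ has $V(x'')<\alpha$. By Theorem 4(i), moving a cheaper point of $\mathcal X_{\mathcal P}(\alpha)$ slightly towards $x''$ would produce a cheaper point with $V<\alpha$. We have just excluded this, and so $x$ is globally optimal.

In case (ii), log-concavity bounds the integrand of $g(\theta)$ from above by

$$1-p_0^{1-\theta}p_1^\theta\le1-p_0+\theta\,(p_0\ln p_0-p_0\ln p_1).$$

The inequality $p_0\ln p_0\le-(1-\alpha)(1-p_0)$ shows that $p_0\ln p_0$ has integral at most $-(1-\alpha)\alpha$. As in the proof of Theorem 4(ii), the term $-p_0\ln p_1\le-\ln p_1$ has integral at most $-\ln(1-\alpha')$. Consequently,

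$$0\le g'(0)\le-(1-\alpha)\alpha-\ln(1-\alpha').$$

It follows that $\alpha'\ge1-e^{-\alpha(1-\alpha)}\ge\alpha-\frac32\alpha^2$. $\square$

**Proof of Theorem 6.** Fix an integer $D\ge25C^2$. Split $k=DN$ coordinates into $D$ blocks of even size $N$. Let $\tilde S_b$ be the sum over block $b$, and set $\tilde Z_b=\tilde S_b/\sqrt N$. For a parameter $R\ge1$, we impose the safety conditions

$$\tilde S_b+R\sum_{l\ne b}\sum_{j\in A_l}(\tilde\xi_j-1)<0,\tag{12}$$

one for each block $b$ and each choice of subsets $A_l$ of size $N/2$ in the other blocks $l$. Every row satisfies $\|t_i\|_\infty=R$ and $\|t_i\|_2\ge\sqrt N$. The requirement on the coefficients thus holds for large $N$.

We first bound $q_C$. The maximum of $\sum_{j\in A_l}(\tilde\xi_j-1)$ over $A_l$ equals $\min\{\tilde S_l,0\}$. Hence

$$q_C=\mathbb Q\Big[\max_b\Big(\tilde Z_b+R\sum_{l\ne b}\min\{\tilde Z_l,0\}\Big)\ge-CR/\sqrt N\Big]>0.$$

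By the central limit theorem, $\limsup_{N\to\infty}q_C$ is at most the standard normal probability of the closed set on which this maximum is nonnegative. As $R\to\infty$, these sets decrease to $\mathbb R_+^D$, which has probability $2^{-D}$. We can therefore fix $R$ such that $q_C\le2^{1-D}$ for all large $N$.

We now construct a fusion. Let $\eta=D^{-1/2}$, and let $\tilde b$ be uniform on $\{1,\dots,D\}$ and independent of $\tilde\xi$. Define the events

$$F_b=\{-\eta\le\tilde Z_b<0\}\cup\{\tilde Z_b\ge0,\ \tilde b=b\},\qquad E_b=F_b\cap\{\tilde Z_l\ge0\ \ \forall l\ne b\}.$$

The events $E_b$ are disjoint. The central limit theorem and uniform integrability give

$$\lim_{N\to\infty}\mathbb E\big[\tilde Z_b\,\mathbb I_{F_b}\big]=\phi(0)\Big(\frac1D-1+e^{-\eta^2/2}\Big)\ge\frac{\phi(0)}{2D}>0.$$

On $E_b$, every block $l\ne b$ has at least $N/2$ entries equal to $1$. Subdivide $E_b$ according to the sets $A_l$ formed by the first $N/2$ such entries.

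On each piece, we have $\tilde\xi_j=1$ for all $j\in A_l$ and $l\ne b$. By the independence of the blocks, the conditional mean of $\tilde S_b$ on the piece is $\mathbb E[\tilde S_b\mid F_b]$, which is positive for large $N$. The conditional mean of $\tilde\xi$ on the piece thus violates (12).

Since $\mathbb Q[\tilde Z_l\ge0]\ge1/2$ and $\Phi(0)-\Phi(-\eta)\ge\eta\,\phi(1)>\eta/5$, we conclude that for large $N$,

$$V\ge D\,2^{1-D}\,\mathbb Q[-\eta\le\tilde Z_1<0]\ge2^{1-D}\sqrt D/5\ge Cq_C.\qquad\square$$

**Proof of Theorem 7.** By shifting $u$, we may center $\tilde\xi$. Each component then has mean zero and takes values in an interval of length $2$. Zero rows of $T$ can be deleted because $q_C<1$. Define

$$L=\ln(2m/\epsilon)>1,\qquad\sigma_i^2=\operatorname{Var}(t_i^\top\tilde\xi),\qquad w_i=2\|t_i\|_\infty,\qquad v_i=\sigma_i/\sqrt L+w_i.$$

Let $f(\xi)=\max_i(z_i(\xi))_+/v_i$. Inequality (4) with $\tau_i=1/v_i$ gives

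$$V\le q(u-v)+\mathbb E[f(\tilde\xi)].\tag{13}$$

Set $B=2/(1-\Phi(6))$ and $C=10B+6$. We bound the two terms in turn.

*The first term.* Bernstein's inequality [5] states that $t_i^\top\tilde\xi$ exceeds $\sigma_i\sqrt{2L}+2w_iL/3$ with probability at most $e^{-L}$. Outside an event of probability $\epsilon/2$, we thus have $t_i^\top\tilde\xi\le2Lv_i$ for all $i$.

Construct $\tilde\xi'\sim\mathbb Q$ from $\tilde\xi$ by resampling each component independently with probability $1/L$. Condition on a realization $\xi$ that satisfies $u_i-v_i\le t_i^\top\xi\le2Lv_i$ for some $i$.

The increment $\tilde\Delta=t_i^\top(\tilde\xi'-\xi)$ is then a sum of independent terms with ranges at most $w_i$. Its mean is $-t_i^\top\xi/L\ge-2v_i$. Its variance $\varsigma^2$ is at least $\sigma_i^2/L$, so that $v_i\le\varsigma+w_i$. We distinguish two cases.

- Let $\varsigma\ge Bw_i$, so that $v_i\le2\varsigma$. By the Berry–Esseen theorem, the distribution function of the standardized increment differs from $\Phi$ by at most $w_i/\varsigma\le1/B$. Hence $\tilde\Delta$ exceeds its mean by $6\varsigma$ with probability at least $1/B$. On this event, $t_i^\top\tilde\xi'\ge u_i-3v_i+6\varsigma\ge u_i$.
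- Let $\varsigma<Bw_i$. By Chebyshev's inequality, $t_i^\top\tilde\xi'\ge u_i-3v_i-2\varsigma\ge u_i-(5B+3)w_i$ with probability at least $3/4$.

In both cases, $t_i^\top\tilde\xi'\ge u_i-C\|t_i\|_\infty$ with conditional probability at least $1/B$. Therefore $\epsilon\ge q_C\ge(q(u-v)-\epsilon/2)/B$, that is,

$$q(u-v)\le(B+1/2)\,\epsilon.$$

*The second term.* Let $\tilde\xi^{(j)}$ be obtained from $\tilde\xi$ by resampling component $j$. The Efron–Stein inequality [5] states that

$$\operatorname{Var}f(\tilde\xi)\le\sum_j\mathbb E\big[(f(\tilde\xi)-f(\tilde\xi^{(j)}))_+^2\big].$$

The positive parts vanish if $f(\tilde\xi)=0$. Otherwise, the $j$-th difference is at most $t_{ij}(\tilde\xi_j-\tilde\xi^{(j)}_j)/v_i$, where $i$ attains the maximum in $f(\tilde\xi)$. With $\tilde R_i=\sum_jt_{ij}^2\tilde\xi_j^2/v_i^2$ and $\sigma_i^2/v_i^2\le L$, we obtain

$$\operatorname{Var}f(\tilde\xi)\le\mathbb E\big[\mathbb I_{[f(\tilde\xi)>0]}\,(L+\max_i\tilde R_i)\big].$$

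Each $\tilde R_i$ is a sum of independent terms in $[0,1]$ and has mean at most $L$. Thus $\mathbb E[e^{\tilde R_i}]\le e^{(e-1)L}\le e^{2L}$, and

$$\mathbb E\big[(\max_i\tilde R_i-3L)_+\big]\le\sum_i\mathbb E\big[e^{\tilde R_i-3L}\big]\le me^{-L}=\epsilon/2.$$

As $\mathbb Q[f(\tilde\xi)>0]\le\epsilon$, it follows that $\operatorname{Var}f(\tilde\xi)\le4L\epsilon+\epsilon/2\le5L\epsilon$.

The Cauchy–Schwarz inequality gives $(\mathbb Ef)^2\le\epsilon\,(\operatorname{Var}f+(\mathbb Ef)^2)$. Since $\epsilon\le1/2$, this yields $\mathbb Ef\le\epsilon\sqrt{10L}$. Substituting both bounds into (13) shows that

$$V\le\big(B+\tfrac12+\sqrt{10L}\big)\epsilon\le C\epsilon\sqrt L.\qquad\square$$
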